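# One Arrow, One Hawk: A Noise Threshold for Measuring Sharpness from the Global Model Trajectory on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

`FedGMT` (Li et al., 2025) avoids the second backward pass of sharpness-aware minimization by measuring sharpness from past global models. We ask how well any such measure can work. We consider quadratic losses in dimension $d$, Gaussian initialization, and gradient noise with unknown covariance and total variance at most $\sigma^2$. The task is to distinguish two fixed levels of sharpness. To every mean-square stable linear training method, including `FedGMT` with a small enough learning rate, we attach an exponent $\chi>0$, defined by a harmonic measure of its stability region. If $\sigma^2\ge d^{-\chi+\varepsilon}$, then after $\min\{d/20,\ \sigma^4d^{2\chi-\varepsilon}\}$ rounds no test is asymptotically better than guessing in the worst case. This holds even given the exact global loss on the whole span of the trajectory. For time-invariant methods with one query point per round, the exponent is exact: if $\sigma^2\le d^{-\chi-\varepsilon}$, an explicit filter succeeds in $O(\log d)$ rounds.

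## 1. Introduction

Federated learning (FL) trains a shared model by averaging updates from a changing subset of clients (McMahan et al., 2017). Many FL methods seek flat minima through sharpness-aware minimization (SAM) (Foret et al., 2021; Qu et al., 2022), which needs two backward passes per step. Following Du et al. (2022), Li et al. (2025) proposed a cheaper signal. Their method, `FedGMT`, compares the current model with an exponential moving average (EMA) of past global models. They argue that one pseudo-gradient is too unreliable to indicate global sharpness, and that the whole trajectory does better.

This leaves two questions. ① The EMA is only one summary of the trajectory. How much could a better summary, with more memory and more forward passes, reveal? ② Without noise, the iterates of gradient descent on a quadratic span a Krylov space, and $O(\log d)$ of them reveal the top eigenvalue up to a constant factor (Kuczyński & Woźniakowski, 1992). How much noise destroys this information?

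We study both questions for quadratic losses, Gaussian initialization and worst-case noise covariance. Our contributions are as follows.

- **A lower bound for all trajectory measures.** For every stable linear method, noise above $d^{-\chi+\varepsilon}$ forces polynomially many rounds, and $\sigma^2\ge\sqrt d$ forces more than $d/20$. Unlimited exact forward passes on the span of the trajectory do not change this bound.
- **A matching noise threshold.** For time-invariant methods with one query point per round, we construct a test that needs $O(\log d)$ rounds whenever the noise is below $d^{-\chi-\varepsilon}$.
- **Consequences for `FedGMT`.** Under a learning-rate condition, the lower bound covers every participation level, local interval and EMA coefficient. We obtain the exact threshold in two regimes: full participation with one local step, and an infinite client population observed through the global models alone. In the second regime, the only noise is data heterogeneity.

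## 2. A Closer Look at Trajectory-based Sharpness Measures

This section defines the testing problem and the exponent $\chi$. Related work is discussed in Appendix A.

### 2.1. Preliminaries

**Instances.** An instance is a pair $(H,\Gamma)$ with $0\preceq H\preceq LI_d$, $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\sigma^2$. The global loss and the initialization are

$$\mathcal L(w)=\tfrac12w^\top Hw,\qquad w^0\sim\mathcal N(0,I_d).$$

A gradient query at $q$ returns $Hq+\xi$, with fresh noise $\xi\sim\mathcal N(0,\Gamma)$. Note that $\sigma^2$ is summed over all coordinates, while $\mathbb E\|w^0\|^2=d$.

**Sharpness.** At the minimizer, SAM's sharpness is $\max_{\|\epsilon\|\le\rho}\mathcal L(\epsilon)=\rho^2\lambda_{\max}(H)/2$. Fix $0<h<\lambda\le L$. An instance is *flat* if $\lambda_{\max}(H)\le h$ and *sharp* if $\lambda_{\max}(H)\ge\lambda$.

**FedGMT.** We use linear regression with unit-variance Gaussian outputs. The KL trajectory loss between $e$ and $w$ is then exactly $\mathcal L(w-e)$. In round $t$, a uniformly random set $\mathbb N^t$ of $N$ out of $M$ clients is active. Each active client starts at $w^t$ and takes $K$ steps

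$$w\leftarrow w-\eta\big(H(w+\gamma(w-e^t))+\xi-u_m^t\big).\tag{1}$$

Let $\delta_m^t$ be its total displacement. Algorithm 1 of Li et al. (2025) sets $u_m^{t+1}=u_m^t-\delta_m^t/\beta$ for active clients, and

$$w^{t+1}=w^t+\frac1N\sum_{m\in\mathbb N^t}\delta_m^t-\frac\beta M\sum_{m=1}^Mu_m^{t+1},\qquad e^{t+1}=\alpha e^t+(1-\alpha)w^{t+1}.\tag{2}$$

Here $e^0=w^0$, $u_m^0=0$, $\alpha\in[0,1)$, $\gamma\ge0$ and $\beta,\eta>0$.

**Linear methods.** A method is *linear* if it makes a bounded number of queries per round, and every query point and global model is a real linear combination of $w^0$ and earlier answers. The coefficients may depend only on an independent random *schedule*, such as the active sets. By (1)–(2), `FedGMT` is linear.

Throughout, the method and $h,\lambda,L,\varepsilon$ are fixed as $d\to\infty$. Constants $C$ may depend on them.

### 2.2. Rethinking Trajectory-based Measures

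A *trajectory test* receives the schedule, the models $w^0,\dots,w^T$, and the exact restriction of $\mathcal L$ to their span. It answers "flat" or "sharp". Its *risk* is its largest error probability on flat instances plus its largest error probability on sharp instances. Guessing has risk $1$.

*Table 1.* Some measures available to a trajectory test.

| Source | Measure on the global loss |
|---|---|
| Li et al. (2025), Eq. (5) | $\rho\lVert w^{t+1}-w^t\rVert$ |
| Li et al. (2025), Eq. (8) | $\mathcal L(e^t)-\mathcal L(w^t)$ |
| Li et al. (2025), Eq. (9), at $w^t$ | $\gamma\mathcal L(w^t-e^t)$ |
| Fan et al. (2024), at $w^t$ | $\mathcal L\big(w^t+\rho\frac{w^{old}-w^t}{\lVert w^{old}-w^t\rVert}\big)-\mathcal L(w^t)$ |

Run a linear method without noise in one dimension, with $w^0=1$ and a *complex* curvature $s$. Its query points $q_j(s)$ and global models $p_t(s)$ are real polynomials in $s$. Define

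$$V(s)=\mathbb E\sum_j|q_j(s)|^2 .$$

The *stability region* $D$ consists of the points having a neighborhood on which $V$ is bounded.

**Assumption 2.1** (Stability). $(0,L]\subset D$ and $0\notin D$.

The first condition is a form of mean-square convergence on scalar quadratics. The second holds whenever the method stays still on a constant loss.

Let $\Omega$ be the component of $D$ containing $(0,L]$, and put

$$\omega=\mathbb P\big(\text{planar Brownian motion from }\lambda\text{ hits }[0,h]\text{ before leaving }\Omega\big),\qquad \chi=\frac{\omega}{1-\omega}.\tag{3}$$

Thus $\omega$ is a harmonic measure. Lemma B.1 shows that $0<\omega<1$.

**Motivation.** The trajectory of an eigendirection depends analytically on its curvature throughout $\Omega$. One sharp direction can therefore be imitated by redistributing mass among the many flat directions. We will see that the error of this imitation is about $d^{-\chi}$, and that noise of this size conceals it.

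## 3. Proposed Constructions

### 3.1. Hiding a Sharp Direction

Lemma B.3 supplies $n=O(\log d)$ curvatures $x_1,\dots,x_n\in(0,h]$. For $T\le d/20$, put $k=4T+12$ and split the coordinates into three groups.

1. **Two masks.** Each has dimension $k$. Their curvatures are $h_1=h/2$ and $h_2=h$. Each mask coordinate has independent gradient noise of variance $\tau^2=\sigma^2/(2k)$.
2. **A noiseless bulk** of dimension $2n_0$. Curvature $x_i$ has multiplicity $2a_i$, where $(a_1,\dots,a_n)$ is uniform among positive integer vectors summing to $n_0$.
3. **A noiseless planted block** of dimension one or two, according to the parity of $d$. Its curvature is $\lambda$ under the sharp prior and $x_1$ under the flat prior.

Finally, conjugate $(H,\Gamma)$ by a Haar-distributed orthogonal matrix. For large $d$ we have $2n_0\ge d/2$. Two masks are used because exact loss values would let a test cancel a single one.

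### 3.2. Reading Sharpness from the Trajectory

Call a linear method *stationary* if it has one query point $q_t$ per round, computable from $w^0,\dots,w^t$, and

$$q_t=w^0-\sum_{j=1}^tG_j\,(Hq_{t-j}+\xi_{t-j}),\qquad G(z):=\sum_{j\ge1}G_jz^{-j}=\frac{P_1(z)}{P_0(z)}.\tag{4}$$

Here $P_0,P_1$ are coprime real polynomials, $P_0$ is monic, $P_0(1)=0$, and all zeros of $P_0$ lie in the closed unit disc.

Let $z(s)$ be a zero of $P_0+sP_1$ of largest modulus, chosen measurably, and let $\operatorname{rad}(s)=|z(s)|$. Appendix C shows that $D=\{\operatorname{rad}<1\}$. It also shows, under Assumption 2.1, that whenever $\operatorname{rad}(s)>1$,

$$\kappa(s)\sum_{t\ge0}z(s)^{-t}q_t=(sI-H)^{-1}\Big(w^0+\kappa(s)\sum_{t\ge0}z(s)^{-t}\xi_t\Big),\qquad\kappa(s)=\frac{z(s)-1}{s\,z(s)}.\tag{5}$$

So geometrically weighted sums of the trajectory compute a noisy resolvent of $H$ outside the stability region. Algorithm 1 combines these sums through Cauchy's formula.

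> **Algorithm 1** Resolvent filter
>
> **Input:** $w^0,\dots,w^T$, and the function $F$ and contour $\mathcal C$ of Appendix C.
>
> 1. Compute $c_t=\frac1{2\pi i}\oint_{\mathcal C}F(s)\kappa(s)z(s)^{-t}\,ds$ for $t\le T$.
> 2. Accumulate $Y=\sum_{t=0}^Tc_t(q_t-w^0)$.
> 3. Answer "sharp" if $\|Y\|>5\sqrt d$, and "flat" otherwise.

The filter uses no loss values, and its weights do not depend on the instance.

### 3.3. Threshold Analysis

**Theorem 3.1** (Lower bound). *Consider a linear method satisfying Assumption 2.1, and fix $\varepsilon>0$. If*

$$\sigma^2\ge d^{-\chi+\varepsilon}\qquad\text{and}\qquad T\le\min\{d/20,\ \sigma^4d^{2\chi-\varepsilon}\},$$

*then every trajectory test has risk at least $1-o(1)$.*

**Theorem 3.2** (Upper bound). *Consider a stationary method satisfying Assumption 2.1, and fix $\varepsilon>0$. There is a constant $C$ such that, if $\sigma^2\le d^{-\chi-\varepsilon}$ and $T\ge C\log d$, then Algorithm 1 has risk $o(1)$. This holds for arbitrary, possibly dependent, noise with $\mathbb E\|\xi_t\|^2\le\sigma^2$.*

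The proofs are in Appendices B and C.

**Remark 3.3.** For stationary methods, $\chi$ is exactly the exponent at which the required trajectory length changes from at most logarithmic to at least polynomial. For any method in Theorem 3.1, taking $\varepsilon=\chi$ shows that $d/20$ rounds fail when $\sigma^2=\sqrt d$. The average noise variance per coordinate is then only $d^{-1/2}$.

## 4. Consequences for FedGMT

The results of this section are proved in Appendix D.

### 4.1. Finitely Many Clients

**Proposition 4.1.** *Suppose $\eta K\big((1+\gamma)L+\frac1{2\beta}\big)<1$. Then `FedGMT` satisfies Assumption 2.1 for every $1\le N\le M$ and $\alpha\in[0,1)$, so Theorem 3.1 applies. If also $K=1$ and $N=M$, Theorem 3.2 applies with the same $\chi$ and*

$$G(z)=\frac{\eta(2z-1)}{z-1+\eta/\beta}\Big(\frac1{z-1}+\frac{\gamma\alpha}{z-\alpha}\Big).\tag{6}$$

### 4.2. Heterogeneity without Minibatch Noise

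In the *population model*, each round brings $N$ new clients. Their losses are $\mathcal L(w)+\langle b_m,w\rangle$, with independent $b_m\sim\mathcal N(0,\Gamma)$, and their gradients are exact. Thus $\sigma^2$ bounds data heterogeneity. This is the case $M=\infty$: no client returns, and the dual term in (2) vanishes. Write

$$\tilde x=\frac{1-(1-\eta(1+\gamma)x)^K}{1+\gamma}.$$

**Corollary 4.2.** *Consider `FedGMT` in the population model, with $\eta(1+\gamma)L\le1$ and any $K,N$ and $\alpha\in[0,1)$. For tests that see only the global models, the conclusions of Theorems 3.1 and 3.2 both hold. The exponent is computed from the levels $\tilde h,\tilde\lambda$ and from $G(z)=\frac1{z-1}+\frac{\gamma\alpha}{z-\alpha}$. For $\gamma=0$, which is `FedAvg`,*

$$\omega=\frac2\pi\arcsin\frac{g(h)}{g(\lambda)},\qquad g(x)=\frac{1-(1-\eta x)^K}{1+(1-\eta x)^K}.\tag{7}$$

**A factor of two.** Take `FedAvg` with $g(\lambda)=2g(h)$, so that $\lambda\approx2h$ for small steps. Then $\omega=1/3$ and $\chi=1/2$. Heterogeneity $\sigma^2\le d^{-1/2-\varepsilon}$ permits $O(\log d)$ rounds, but $\sigma^2=1$ already requires $d^{1-o(1)}$ rounds.

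By contrast, two gradients of one client at freely chosen points give an exact Hessian–vector product in this model. The power method then succeeds with $O(\log d)$ such pairs at every level of heterogeneity.

## 5. Conclusion

On quadratic losses, the stability region of the optimizer limits what its trajectory reveals about sharpness. For stationary methods, it determines the critical noise exponent exactly.

The results have four limits. The hard instances use noise that avoids the sharp direction, and noise aligned with the Hessian may be more informative. We do not match the exponent for nonstationary methods. We do not claim that the number of rounds above the threshold is tight. Finally, the results concern measuring sharpness, and do not rule out other benefits of the trajectory loss as a regularizer.

# Appendix

## A. Related Work

Trajectory losses as a substitute for SAM originate with Du et al. (2022). Fan et al. (2024) and Li et al. (2025) use past global models in FL, and the dual update in (2) comes from Acar et al. (2021). These works do not bound the information in a trajectory. Dimlioglu et al. (2026) estimate sharp directions from disagreement between workers, which is a different observation from ours.

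For exact matrix–vector products, Kuczyński & Woźniakowski (1992) and Tropp (2021) give logarithmic upper bounds for extreme eigenvalues. Simchowitz et al. (2018) give logarithmic lower bounds for adaptive PCA, and Hardt & Price (2014) analyze noisy power iterations. There the estimator chooses its queries, whereas here the optimizer does.

For passive observations, Vu et al. (2025) recover symmetric dynamics entrywise from logarithmically long trajectories. Entrywise accuracy does not detect a delocalized rank-one change. Belomestny et al. (2026) give two-point lower bounds for covariance estimation from one SGD trajectory. To our knowledge, neither the threshold nor the lower bound with exact loss values was previously known.

Several of our tools are borrowed. Lemma B.3 is a conformally mapped form of the Chebyshev extrapolation trade-off of Demanet & Townsend (2019). Its link to harmonic measure is classical (see Trefethen, 2020). Moment matching is a standard route to testing lower bounds (Lepski et al., 1999), as is hiding a direction by a random rotation. The representation (4) follows the control view of Lessard et al. (2016).

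## B. Proof of Theorem 3.1

### B.1. Preliminary

**Lemma B.1.** $\Omega$ is simply connected and symmetric about $\mathbb R$, and $0<\omega<1$.

*Proof.* Symmetry holds because the polynomials $q_j$ are real. On a Jordan curve in $\Omega$, $V$ is bounded by compactness. Each $|q_j|^2$ is subharmonic, so its value at an interior point is at most its harmonic average over the curve. Summing and taking expectations bounds $V$ inside the curve. Hence $\Omega$ is simply connected.

We have $\omega>0$ because $(0,L]\subset\Omega$. The complement of $\Omega$ in the Riemann sphere is connected and contains $0$ and $\infty$. It therefore contains a nondegenerate continuum disjoint from $[0,h]$. Brownian motion hits this continuum before $[0,h]$ with positive probability, so $\omega<1$. ∎

Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ and semi-axes summing to $R$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$.

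**Lemma B.2.** Let $U\ne\mathbb C$ be a simply connected domain, symmetric about $\mathbb R$ and containing $[a,L]$, where $a<h$. There are $R>1$ and a conformal map $\psi:U\to\mathcal E_R$, real and increasing on $[a,L]$, with $\psi([a,h])=[-1,1]$. Put $\varphi=\psi(\lambda)+\sqrt{\psi(\lambda)^2-1}$. The probability $\omega'$ that Brownian motion from $\lambda$ hits $[a,h]$ before leaving $U$ satisfies

$$\frac{\omega'}{1-\omega'}=\frac{\log(R/\varphi)}{\log\varphi}.\tag{8}$$

*Proof.* A symmetric Riemann map, followed by a real automorphism of the disc, sends $[a,h]$ increasingly to a segment $[-c,c]$. For each $c\in(0,1)$, Schwarz's classical map sends the disc symmetrically onto some $\mathcal E_R$, taking $[-c,c]$ to $[-1,1]$ (Nehari, 1952, Ch. VI). Compose these maps.

The function $1-\log|y+\sqrt{y^2-1}|/\log R$ is harmonic on $\mathcal E_R\setminus[-1,1]$. It equals $1$ on the segment and $0$ on $\partial\mathcal E_R$. Conformal invariance gives $\omega'=1-\log\varphi/\log R$. ∎

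**Lemma B.3.** Fix $\varepsilon>0$. There are $\varepsilon'>0$ and a compact set $\mathcal K\subset\Omega$ with the following property. For all large $d$, there are $n=O(\log d)$ points $x_i\in(0,h]$, real weights $\nu_i$, and a complex measure $\mu$ on $\mathcal K$ such that

$$\sum_i\nu_i=1,\qquad\sum_i|\nu_i|\le Cd^{1-\varepsilon'},\qquad|\mu|(\mathcal K)\le d^{-\chi+\varepsilon/4},$$

and every polynomial $f$ satisfies

$$f(\lambda)-\sum_i\nu_if(x_i)=\int f\,d\mu.\tag{9}$$

*Proof.* Apply Lemma B.2 with $U=\Omega$ and $a>0$. As $a\downarrow0$, $\omega'$ increases to $\omega$. By (8), we can fix $a$, a number $R'\in(\varphi,R)$ and $\varepsilon'\in(0,1)$ with

$$(1-\varepsilon')\frac{\log(R'/\varphi)}{\log\varphi}>\chi-\frac\varepsilon4 .$$

Take $n=\lfloor(1-\varepsilon')\log d/\log\varphi\rfloor$. Let $y=\psi(\lambda)>1$, let $y_i$ be the zeros of $\mathsf T_n$, and put

$$x_i=\psi^{-1}(y_i),\qquad\nu_i=\frac{\mathsf T_n(y)}{\mathsf T_n'(y_i)(y-y_i)}.$$

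These are Lagrange interpolation weights, so they sum to one. Since $\mathsf T_n(y)\le\varphi^n$ and $|\mathsf T_n'(y_i)|\ge n$, we have $\sum_i|\nu_i|\le\varphi^n/(y-1)\le Cd^{1-\varepsilon'}$. The residue theorem gives

$$f(\lambda)-\sum_i\nu_if(x_i)=\frac1{2\pi i}\oint_{\partial\mathcal E_{R'}}\frac{\mathsf T_n(y)\,f(\psi^{-1}(\zeta))}{\mathsf T_n(\zeta)(\zeta-y)}\,d\zeta .$$

This defines $\mu$ on $\mathcal K=\psi^{-1}(\partial\mathcal E_{R'})$. On the contour, $|\mathsf T_n|\ge(R'^n-R'^{-n})/2$. Hence $|\mu|(\mathcal K)\le C(\varphi/R')^n$, which gives the last bound for large $d$. ∎

**Lemma B.4.** Let $W$ be an $m\times m$ Wishart matrix with $k\ge12$ degrees of freedom and identity covariance, where $m\le k/4$. For every real symmetric $E$,

$$\operatorname{TV}(W+E,W)\le\|E\|_F/\sqrt k .$$

*Proof.* The density $\phi$ of $W$ is proportional to $(\det W)^{(k-m-1)/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. The exponent is at least $4$, so the extension of $\phi$ by zero is $C^2$ with integrable derivatives. Writing $\partial$ for the derivative in direction $E$,

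$$\mathbb E(\partial\log\phi)^2\overset{(a)}=\frac{k-m-1}2\,\mathbb E\operatorname{tr}(W^{-1}EW^{-1}E)\overset{(b)}\le\frac{k-m-1}2\,\mathbb E\operatorname{tr}(W^{-2}E^2)\overset{(c)}=\frac{(k-1)\|E\|_F^2}{2(k-m)(k-m-3)}.$$

Here (a) follows from $\int\partial^2\phi=0$, and (b) is Cauchy–Schwarz. Step (c) uses the inverse Wishart moment (von Rosen, 1988)

$$\mathbb EW^{-2}=\frac{k-1}{(k-m)(k-m-1)(k-m-3)}I .$$

The resulting bound is at most $4\|E\|_F^2/(3k)$. Finally, $\operatorname{TV}\le\frac12\int|\partial\phi|\le\frac12\big(\mathbb E(\partial\log\phi)^2\big)^{1/2}$. ∎

**Lemma B.5.** Draw $(a_i)$ as in Section 3.1, with $2\le n\le n_0$. Given $(a_i)$, let $S_i$ be independent chi-square variables with $2a_i$ degrees of freedom. If $y\in\mathbb R^n$ and $\sum_iy_i=0$, then

$$\operatorname{TV}(S+y,S)\le\frac{n\|y\|_1}{2n_0-2}.$$

*Proof.* The sum $\Sigma=\sum_iS_i$ is chi-square with $2n_0$ degrees of freedom and is independent of $S/\Sigma$. Given $(a_i)$, the vector $S/\Sigma$ is Dirichlet. By the multinomial theorem, its unconditional density at a point $v$ of the simplex is

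$$\binom{n_0-1}{n-1}^{-1}\sum_a\frac{(n_0-1)!}{\prod_i(a_i-1)!}\prod_iv_i^{a_i-1}=(n-1)!.$$

So, given $\Sigma$, the vector $S$ is uniform on a simplex. The conditional distance is the probability that $S+y$ leaves this simplex. This is at most $\sum_i\mathbb P(S_i<|y_i|\mid\Sigma)\le(n-1)\|y\|_1/\Sigma$. Now use $\mathbb E\Sigma^{-1}=1/(2n_0-2)$. ∎

### B.2. Proof of the Theorem

We may assume $\varepsilon\le\chi$, since decreasing $\varepsilon$ weakens the hypotheses. It suffices to show that the observations under the two priors of Section 3.1 are at total variation distance $o(1)$. We condition on the schedule and average over it at the end.

**Step 1: Reduction to two Gram matrices.** Let $X=[w^0,\dots,w^T]$. The test observes $X$ and $X^\top HX$. Let $\ell_1,\ell_2$ be the affine functions with $\ell_j(h_j)=1$ and $\ell_j(h_{3-j})=0$, and put

$$\Theta_j=X^\top\ell_j(H)X .$$

The pair $\Theta=(\Theta_1,\Theta_2)$ is an invertible linear function of $(X^\top X,X^\top HX)$. Linear methods commute with rotations. Hence, given $\Theta$, the matrix $X$ is a Haar rotation of any fixed matrix with Gram matrix $\Theta_1+\Theta_2$, under either prior. It remains to compare the laws of $\Theta$, which we do in the unrotated coordinates.

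**Step 2: Each mask can reproduce any curvature.** Let $p(s)=(p_0(s),\dots,p_T(s))^\top$, and let $q(s)$ list the scalar query points up to that time. A coordinate of curvature $h_j$, with initial value $x$ and noise vector $\xi$, has trajectory $p(h_j)x+A_j\xi$ for some real matrix $A_j$.

An answer $sq$ equals $h_jq+(s-h_j)q$. Therefore the noiseless run at curvature $s$ is a run at curvature $h_j$ with noise $(s-h_j)q(s)$. This gives

$$p(s)=B_jv_j(s),\qquad B_j=[\,p(h_j),\ \tau A_j\,],\qquad v_j(s)=\begin{pmatrix}1\\(s-h_j)q(s)/\tau\end{pmatrix}.\tag{10}$$

Since $V$ is bounded on $\mathcal K$, averaging over the schedule yields

$$\sup_{s\in\mathcal K}\mathbb E\|v_j(s)\|^2\le C(1+k/\sigma^2).\tag{11}$$

Factor $B_j=C_jU_j$, where $U_j$ has $\operatorname{rank}B_j\le T+1\le k/4$ orthonormal rows. The trajectory of each coordinate in mask $j$ is $B_j$ times a standard Gaussian vector. So mask $j$ contributes $C_jW_jC_j^\top$ to $\Theta_j$ and nothing to $\Theta_{3-j}$. Here $W_1,W_2$ are independent Wishart matrices as in Lemma B.4.

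**Step 3: The two laws.** Let $S_i$ be the squared norm of $w^0$ in the $i$-th bulk eigenspace. Let $Z$ be its squared norm in the planted block, so $\mathbb EZ\le2$. The variables $W_1,W_2,S,Z$ are independent. For $y\in\mathbb R^n$, define

$$\Theta_j[y]=C_jW_jC_j^\top+\sum_iy_i\,\ell_j(x_i)\,p(x_i)p(x_i)^\top .$$

Under the flat prior, $\Theta=\Theta[S+Z\iota]$ with $\iota=(1,0,\dots,0)$. Under the sharp prior, (9) and (10) give

$$\Theta_j=\Theta_j[S+Z\nu]+Z\,B_jE_jB_j^\top,\qquad E_j=\int\ell_j(s)\,v_j(s)v_j(s)^\top\,d\mu(s).\tag{12}$$

The left side of (9) shows that $E_j$ is real and symmetric. By (11),

$$\mathbb E\|E_j\|_F\le Cd^{-\chi+\varepsilon/4}(1+k/\sigma^2).$$

**Step 4: Comparison.** We compare both laws with that of $\Theta[S+Z\nu]$.

Given $S$ and $Z$, the extra term in (12) shifts $W_j$ by $ZU_jE_jU_j^\top$, which has Frobenius norm at most $Z\|E_j\|_F$. By Lemma B.4, the averaged distance from the sharp law is at most

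$$\sum_{j=1}^2\frac{2\,\mathbb E\|E_j\|_F}{\sqrt k}\le Cd^{-\chi+\varepsilon/4}\Big(1+\frac{\sqrt k}{\sigma^2}\Big)\le Cd^{-\varepsilon/4}.$$

The last step uses $\varepsilon\le\chi$ and $k\le16\sigma^4d^{2\chi-\varepsilon}$. The latter holds because $\sigma^4d^{2\chi-\varepsilon}\ge\max\{T,1\}$.

Given $W_1,W_2$ and $Z$, the flat law differs by the shift $Z(\nu-\iota)$ of $S$. The entries of this shift sum to zero. By Lemmas B.3 and B.5, the averaged distance is at most

$$\frac{2n(\|\nu\|_1+1)}{2n_0-2}\le Cd^{-\varepsilon'}\log d .$$

Both distances tend to zero, and the triangle inequality completes the proof. ∎

## C. Proof of Theorem 3.2

**Step 1: The stability region.** By (4), the scalar noiseless run has generating function

$$\sum_tq_t(s)z^{-t}=\frac{zP_0(z)}{(z-1)(P_0(z)+sP_1(z))}.\tag{13}$$

The function $\operatorname{rad}$ is continuous, and $z-1$ divides $P_0$. So $q_t(s)$ decays geometrically, locally uniformly on $\{\operatorname{rad}<1\}$. If $s\ne0$ and $\operatorname{rad}(s)\ge1$, coprimality makes $z(s)$ a pole of (13), so $V(s)=\infty$. Also $\operatorname{rad}(0)=1$ and $V(0)=\infty$. Thus $D=\{\operatorname{rad}<1\}$, and $\operatorname{rad}\le1$ on $[0,L]$.

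**Step 2: A slightly larger domain.** For $r>1$, let $U_r$ be the component of $\{\operatorname{rad}<r\}$ containing $[0,L]$. It is symmetric. It is bounded, because a monic polynomial with bounded zeros has bounded coefficients.

The spectral radius of an analytic matrix function is subharmonic (Vesentini, 1968). Applying this to the companion matrix of $P_0+sP_1$, the maximum principle shows that $U_r$ is simply connected.

Let $\omega_r$ be the probability that Brownian motion from $\lambda$ hits $[0,h]$ before leaving $U_r$. We claim that $\omega_r\to\omega$ as $r\downarrow1$.

Almost surely, the motion leaves $\Omega$ at a point $s_0\ne0$, and $|z(s_0)|=1$. The map $-P_0/P_1$ is analytic and nonconstant near $z(s_0)$, and sends $z(s_0)$ to $s_0$. Its image of $\{|z|>1\}$ therefore contains a small open sector with vertex $s_0$. On this sector, $\operatorname{rad}>1$.

Brownian motion started at the vertex of a sector enters it immediately. By the strong Markov property, the exit times of $U_r$ decrease almost surely to the exit time of $\Omega$. Since $s_0\notin[0,h]$, the claim follows.

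**Step 3: The filter.** Fix $r>1$ with $\omega_r/(1-\omega_r)<\chi+\varepsilon/2$. Apply Lemma B.2 with $U=U_r$ and $a=0$, and set

$$n=\Big\lceil\frac{\log(\sqrt d\log d)}{\log\varphi}\Big\rceil,\qquad F=\mathsf T_n\circ\psi .$$

Then

$$|F|\le1\text{ on }[0,h],\qquad F\ge\tfrac12\sqrt d\log d\text{ on }[\lambda,L],\qquad|F|\le R^n\text{ on }U_r.\tag{14}$$

By (8), $R^n\le C(\sqrt d\log d)^{1+\chi+\varepsilon/2}$. The hypothesis on $\sigma$ gives $\sigma R^n=o(\sqrt d)$.

Fix $1<r_2<r_1<r$. The set $U_r\cap\{\operatorname{rad}\le r_1\}$ is compact. We can therefore fix a contour $\mathcal C=\psi^{-1}(\partial\mathcal E_{R'})$ that surrounds $[0,L]$ and on which $\operatorname{rad}\ge r_1$. On $\mathcal C$, both $|\kappa(s)|$ and $\|(sI-H)^{-1}\|$ are bounded uniformly over instances. In particular, $|c_t|\le CR^nr_1^{-t}$.

**Step 4: The error.** Write $\|\cdot\|_{L^2}$ for the root mean square norm. At curvature $x$, the response to the initialization is (13), and the response to noise is $-P_1/(P_0+xP_1)$. Both are analytic and uniformly bounded for $|z|\ge r_2$ and $x\in[0,L]$. Diagonalizing $H$ and using Cauchy's estimates gives

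$$\|q_t\|_{L^2}\le Cr_2^t(\sqrt d+\sigma).$$

This holds for every $r_2>1$, so the series $\hat q=\sum_tq_tz^{-t}$ and $\hat\xi=\sum_t\xi_tz^{-t}$ converge in $L^2$ for $|z|>1$. By (4),

$$\hat q=\frac z{z-1}w^0-G(z)(H\hat q+\hat\xi).$$

At $z=z(s)$ we have $G(z)=-1/s$, and rearranging proves (5).

Integrate (5) against $F(s)\,ds/(2\pi i)$ over $\mathcal C$. Cauchy's formula and the triangle inequality give

$$\Big\|\sum_{t\ge0}c_tq_t-F(H)w^0\Big\|_{L^2}\le CR^n\sigma .$$

The noiseless case $H=0$ shows that $\sum_tc_t=F(0)$. Truncating the series at $T$ therefore yields

$$\big\|Y-(F(H)-F(0)I)w^0\big\|_{L^2}\le CR^n\big(\sigma+(r_2/r_1)^T\sqrt d\big)=o(\sqrt d),$$

provided $T\ge C\log d$ with $C$ large enough.

**Step 5: The decision.** With probability $1-o(1)$, this error is less than $\sqrt d$ and $\|w^0\|\le2\sqrt d$. On a flat instance, (14) then gives $\|Y\|<5\sqrt d$. On a sharp instance with unit top eigenvector $v$, it gives

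$$\|Y\|\ge\tfrac12\sqrt d\,\log d\;|\langle v,w^0\rangle|-3\sqrt d .$$

Since $\langle v,w^0\rangle$ is standard normal, the right side exceeds $5\sqrt d$ with probability $1-O(1/\log d)$. All bounds are uniform over instances. ∎

## D. Proofs for Section 4

Put $J(x)=\eta\sum_{i=0}^{K-1}(1-\eta(1+\gamma)x)^i$. If $\eta(1+\gamma)L\le1$, then $\eta\le J\le\eta K$ on $[0,L]$.

### D.1. Proof of Proposition 4.1

At $s=0$ every query point equals $1$, so $0\notin D$.

Fix $s\in(0,L]$ and consider the noiseless scalar run from an arbitrary real state. Put

$$\theta=\frac\gamma{1+\gamma},\qquad Q=(1+\gamma)sJ(s),\qquad r=\frac{J(s)}\beta,\qquad v_m=\beta u_m,\qquad y=w-\theta e .$$

The hypothesis gives $Q,r>0$ and $Q+r/2<1$. If client $m$ is active, it moves by $\delta_m=-Qy+rv_m$, and $v_m^+=v_m-\delta_m$. Let a bar denote the average over all clients, and let $\delta$ be the average of $\delta_m$ over the active ones.

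For $t\ge1$ put $x=w^t-e^{t-1}$. Equation (2) gives

$$y=(1-\theta)w+\theta\alpha x,\qquad w^++\bar v^+=w+\delta,\qquad x^++\bar v^+=\alpha x+\delta .$$

Consider the potential

$$\Phi=\frac M{NQ}\overline{v^2}+(1-\theta)(w+\bar v)^2+\theta(x+\bar v)^2 .$$

We have

$$(w+\delta)^2-(w+\bar v)^2\le2w(\delta-\bar v)+\delta^2,\qquad(\alpha x+\delta)^2-(x+\bar v)^2\le2\alpha x(\delta-\bar v)+\delta^2 .$$

The second inequality uses $(\alpha x+\bar v)^2\le\alpha(x+\bar v)^2+(1-\alpha)\bar v^2$. Conditionally on the past,

$$\begin{aligned}\mathbb E\Phi^+-\Phi&\overset{(a)}\le\frac1M\sum_m\Big[\frac{\delta_m^2-2v_m\delta_m}Q+2y(\delta_m-v_m)+\delta_m^2\Big]\\&\overset{(b)}=-\frac1{MQ}\sum_m\Big[2r\Big(v_m-\frac{\delta_m}2\Big)^2+\Big(1-Q-\frac r2\Big)\delta_m^2\Big],\end{aligned}$$

where (a) uses uniform sampling and Jensen's inequality, and (b) substitutes $Qy=rv_m-\delta_m$.

Since $\Phi\ge0$, the sequences $v_m$, $\delta_m$ and hence $y$ are square-summable in expectation. Moreover,

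$$(1-\theta(1-\alpha))\,e^+=\alpha e+(1-\alpha)y^+,\qquad\alpha<1-\theta(1-\alpha).$$

So $e$ and $w$ are square-summable in expectation too.

The state $(w,e,v_1,\dots,v_M)$ evolves by i.i.d. matrices $A(s)$, polynomial in $s$. We have shown mean-square convergence to zero from every real state, and hence from every complex state. The operator $\Sigma\mapsto\mathbb E[A(s)\Sigma A(s)^*]$ therefore has a power of norm less than one. By continuity, this persists on a complex neighborhood of $s$. Query points are linear in the state, with coefficients polynomial in the curvature, so $V$ is bounded near $s$. Thus $s\in D$.

Now let $K=1$ and $N=M$. All clients query $q_t=w^t+\gamma(w^t-e^t)$. Let $g_t$ be their average answer, whose noise has second moment at most $\sigma^2$. With $\Delta^t=w^{t+1}-w^t$,

$$\bar u^{t+1}=\Big(1-\frac\eta\beta\Big)\bar u^t+\frac\eta\beta g_t,\qquad\Delta^t=-\beta(2\bar u^{t+1}-\bar u^t),\qquad w^{t+1}-e^{t+1}=\alpha(w^t-e^t+\Delta^t).$$

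Taking generating functions gives (6). Its poles lie in the closed unit disc because $\eta<2\beta$, and $z=1$ is one of them. Merging the $M$ identical queries divides $V$ by $M$ and leaves $D$ unchanged. ∎

### D.2. Proof of Corollary 4.2

A new client moves by $-J(H)(Hq_t+b_m)$, where $q_t=w^t+\gamma(w^t-e^t)$. Hence

$$w^{t+1}=w^t-(\tilde Hq_t+\xi_t),\qquad\tilde H=HJ(H),\qquad\xi_t\sim\mathcal N\big(0,\,J(H)\Gamma J(H)/N\big),$$

with independent $\xi_t$. This is a stationary method with the stated $G$, run on the Hessian $\tilde H$.

The map $x\mapsto\tilde x=xJ(x)$ is strictly increasing on $[0,L]$. The map on covariances is invertible and changes traces by a factor between $\eta^2/N$ and $\eta^2K^2/N$. These constants are absorbed by decreasing $\varepsilon$.

It remains to check Assumption 2.1. For $0<s\le1/(1+\gamma)$, the quadratic

$$(z-1)(z-\alpha)+s\big(z-\alpha+\gamma\alpha(z-1)\big)$$

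is positive at $z=\pm1$ and nonpositive at $z=\alpha$. Both of its zeros lie in $(-1,1)$. Since $P_0+sP_1$ divides it, $s\in D$, and both theorems apply.

For $\gamma=0$, the stability region is $\{|1-s|<1\}$. The map $\zeta=s/(2-s)$ sends it to the right half-plane and sends $\tilde x$ to $g(x)$. The bounded function $\frac2\pi\operatorname{Re}\arcsin(g(h)/\zeta)$ is harmonic there away from $(0,g(h)]$. It equals $1$ on that segment and $0$ on the imaginary axis. Evaluating it at $g(\lambda)$ gives (7). ∎
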